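# Capacity Constrained Influence Maximization with Relayed Invitations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Capacity constrained influence maximization (CIM) lets each initial adopter of a promotion invite at most $k$ friends. The invitations stop after one hop. We study *relay CIM* (RCIM), where every invited user may invite up to $k$ more friends and, as in CIM, invitations always succeed. RCIM contains the maximum binary tree problem, for which the best earlier approximation ratio we know of is $O(n/\log n)$.

For every fixed $k\ge2$, we determine how well RCIM can be approximated in quasi-polynomial time. Let $\lambda(n)=\log\log\log n/\log\log n$. For every integer $a\ge3$, we obtain ratio $n^{O(\lambda(n)/a)}$ in time $2^{O(\log^a n)}$, on any directed graph and for any monotone submodular objective. Under the Exponential Time Hypothesis, this exponent is optimal up to a constant factor, even for maximizing the number of invited users in an acyclic graph. For undirected graphs and additive objectives, we obtain ratio $n^{o(1)}$ in polynomial time. Neither algorithm exceeds any capacity.

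## 1 INTRODUCTION

An instance of *capacity constrained influence maximization* (CIM) consists of a social network, a set of active participants (APs), and a capacity $k$. Each AP invites at most $k$ friends, and the invited users seed a diffusion whose spread is to be maximized. Zhang et al. [23] introduced CIM for online games, where a player has time for only a few friends. They gave a $(1/2-\epsilon)$ guarantee, later raised to $1-1/e-\epsilon$ [16].

The limit on a player's time applies to everyone, however. If the platform also gives invited users a list of $k$ friends, its plan becomes a forest with out-degree at most $k$. We call the resulting problem *relay CIM* (RCIM). The matroid structure of CIM disappears, because a user can invite only after being invited.

The simplest case of RCIM is already poorly understood. With one AP, $k=2$, and no diffusion, it is the rooted *maximum binary tree* problem of Chandrasekaran et al. [7]. For that problem, we know of no earlier $n^{1-\Omega(1)}$-approximation, even in quasi-polynomial time. For $k=1$, no such approximation exists under the Exponential Time Hypothesis (ETH), since the problem is then longest directed path [4].

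We show that capacity two behaves very differently from capacity one. Table 1 summarizes the bounds. From here on, ratios are at least one, logarithms are binary, and
$$\lambda(n)=\frac{\log\log\log n}{\log\log n}.$$

**Table 1: Bounds for fixed $k\ge2$. Hardness assumes ETH, and QP means quasi-polynomial time.**

| | Maximum binary tree [7] | This paper |
|---|---|---|
| Directed, algorithm | $O(n/\log n)$, polynomial time | $n^{O(\lambda(n))}$, QP, submodular objective |
| Directed, hardness | $n^{\Omega(1/\log\log n)}$, polynomial time | $n^{\Omega(\lambda(n))}$, QP |
| Undirected, algorithm | $O(n/\log n)$, polynomial time | $n^{o(1)}$, polynomial time, additive objective |
| Undirected, hardness | $\exp(\Omega(\log^{0.63}n))$, QP | $n^{\Omega(1/\log\log n)}$, QP |

Our contributions are as follows.

- We formulate RCIM and prove lower bounds under ETH for directed and undirected graphs. (Section 3)
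- We design a recursive algorithm, Grow, that matches the directed lower bound up to a constant in the exponent. (Section 4)
- We design a polynomial-time algorithm, Merge-Graft, for undirected graphs and additive objectives. It also gives ratio $n^{o(1)}$ for the unweighted maximum degree-bounded connected subgraph problem [2, 11], for every fixed degree bound of at least three. (Section 5)

## 2 PRELIMINARIES

The network is a directed graph $G=(V,E)$ with $n$ nodes. An undirected edge may be used in either direction. We identify a subgraph with its node set when evaluating or deleting it.

### 2.1 Objectives and Influence Estimation

An *objective* is a monotone submodular function $f$ with $f(\emptyset)=0$, given by a value oracle. We write $f(X\mid U)=f(X\cup U)-f(U)$, which is again an objective. An objective is *additive* if it is a sum of nonnegative node weights.

The spread $\sigma$ under the independent cascade or linear threshold model is monotone and submodular [19]. If all edge parameters are zero, then $\sigma(S)=|S|$.

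No oracle is needed for $\sigma$. On a graph with $n$ nodes, a random reverse-reachable set meets $S$ with probability $\sigma(S)/n$ [5]. This is at least $1/n$ for nonempty $S$. By the Chernoff and union bounds, $O(n^2)$ samples give a coverage function between $\sigma/2$ and $3\sigma/2$ on all sets, with probability at least $1-2^{-n}$. Optimizing that function loses a factor of at most three.

### 2.2 Trees and Levels

A *$k$-ary tree* is a rooted tree in $G$ whose edges point away from the root and whose nodes have at most $k$ children each. It is *binary* if $k=2$.

Let $S$ be a rooted tree with at most $q$ leaves. The *level* of a node $x$ is $\lfloor\log q_x\rfloor$, where $q_x$ counts the leaves in the subtree of $x$. At most $1+\log q$ levels occur. For such a level $\ell$, the nodes of level at least $\ell$ form a subtree $S_\ell$ containing the root. A node with two children of level at least $\ell$ has level at least $\ell+1$. Hence:

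$$\text{every node of level exactly }\ell\text{ has at most one child in }S_\ell.\tag{1}$$

Both algorithms take an integer parameter $B\ge B_0$, where $B_0$ is a sufficiently large absolute constant. We set
$$\varepsilon=\frac{5\log\log B}{\log B}\le1,\qquad\text{so that}\qquad B^{\varepsilon}=\log^5B.$$

### 2.3 Known Results

From ETH we use only the consequence that 3SAT formulas of size $N$ cannot be decided in time $2^{O(\sqrt N)}$ [17].

A *label cover* instance is a bipartite graph on $V_1\cup V_2$, with alphabets $\Sigma_1,\Sigma_2$ and a map $\rho_e:\Sigma_1\to\Sigma_2$ on each edge. A labeling satisfies $e=(u,v)$ if $\rho_e$ sends the label of $u$ to the label of $v$.

**Proposition 1** ([20, Theorem 11], in the form of [22, Theorem 2.2]). *For every $\delta=\delta(N)>0$, a 3SAT formula of size $N$ can be mapped in time $N^{O(1)}2^{\mathrm{poly}(1/\delta)}$ to a biregular label cover instance with $|\Sigma_1|\le2^{\mathrm{poly}(1/\delta)}$ and with both degrees and $|\Sigma_2|$ at most $\mathrm{poly}(1/\delta)$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than a $\delta$ fraction.*

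**Proposition 2** (the gap for TSP with distances one and two [21]; see [18]). *There are a constant $\eta>0$ and a polynomial-time map from 3SAT formulas to undirected graphs with the following property. A satisfiable formula gives a graph with a Hamiltonian path. An unsatisfiable formula gives a graph whose $p$ nodes cannot be covered by $\eta p$ disjoint paths.*

**Proposition 3** (rooted topological minors [13]). *Given undirected graphs $J$ and $G$, and distinct prescribed images in $G$ for some nodes of $J$, one can decide whether $G$ contains a subdivision of $J$ with those images. The time is $O(n^3)$ multiplied by a function of $|J|$.*

## 3 THE RCIM PROBLEM

We first explain why existing tools for degree constraints do not apply. We then define the problem and state its hardness. All proofs appear in Appendix A.

### 3.1 Motivating Insights

Algorithms for degree-bounded trees usually exceed the degree bounds [10, 14]. One might hope to prune their output.

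**Observation 1 (Pruning is costly).** *In a complete ternary tree with $N$ leaves, a binary subtree contains at most $N^{\log_3 2}$ of the leaves.*

Thus even one extra child per node can cost a polynomial factor. We instead keep the capacities exact and exploit a different kind of slack.

**Observation 2 (Paths may cross).** *Adding a directed path to a binary tree keeps all out-degrees at most two, provided the path uses no edge out of a node that already has two children.*

### 3.2 Problem Formulation

Let $A\subseteq V$ be the set of APs. An *invitation forest* is a family of node-disjoint $k$-ary trees whose roots are exactly the nodes of $A$. Its other nodes are the *seeds*.

**Problem 1 (RCIM).** *Given $G$, $A$, $k$, and an objective $f$ on $V\setminus A$, find an invitation forest whose seed set maximizes $f$.*

CIM is the restriction to forests of depth one, with $f$ the spread in $G-A$.

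**Theorem 3.1.** *Assume ETH and fix $k\ge2$. There is $c>0$ such that, for every integer $a\ge1$, no algorithm running in time $2^{O(\log^a n)}$ approximates RCIM within*

1. *$n^{c\lambda(n)/a}$ on directed acyclic graphs, or*
2. *$n^{c/(a\log\log n)}$ on undirected graphs.*

*Both statements hold with $|A|=1$ and $f(S)=|S|$. They extend to randomized algorithms under randomized ETH.*

For the first bound, we stack $h$ coverage instances, so that a user can select sets in one tier only after being covered in the previous tier. For an unsatisfiable formula, the reached fraction falls from $y$ to about $1-e^{-y}$ in each tier, and it ends at $O(1/h)$. A graph of polynomial size accommodates $h=(\log N)^{\Omega(1)}$ tiers. Amplifying this growing gap produces the triple logarithm.

## 4 A RECURSIVE ALGORITHM

### 4.1 Main Idea

A simple transformation reduces RCIM to finding a binary tree with a given root $r$. Let $O$ be an optimal tree with $m$ nodes. Some set of at most $B$ nodes cuts $O$ into pieces of size at most $m/B$. We guess this set and connect it to $r$ by a *skeleton*. Observation 2 lets us do so without exceeding a capacity.

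**Lemma 4.1.** *Given $r$ and a set $X$ with $1\le|X|\le B$, one can decide in time $n^{O(B)}$ whether some binary tree rooted at $r$ contains $X$. If so, one can find such a tree with all its leaves in $X$.*

The skeleton may branch exactly where $O$ needs capacity. By (1), truncating it at a level frees a slot at every node of that level. Some level gives access to a $1/(1+\log B)$ fraction of $f(O)$.

We then improve the tree by exchanging subtrees for recursively computed ones. The price of a slot is the weight lost by vacating it. In a tree of weight $W$, the $i$-th largest price is $O(W/i)$. The $i$-th largest piece of $O$ has at most $m/\max\{B,i\}$ nodes. Together these bounds limit the loss per recursion step to $O(\log^2B)$, independently of $n$.

### 4.2 Grow

Grow maintains a binary tree $H\supseteq S_\ell$ and the set $U$ of all nodes that have ever belonged to $H$. Nodes enter $U$ one at a time. On entering, a node $v$ receives the permanent weight $w(v)=f(\{v\}\mid U)$.

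A node $x\in H$ is *open* if it has at most one child in $S_\ell$. An open node with two children in $H$ has a *spare subtree*:

- If one child is in $S_\ell$, it is the subtree of the other child.
- Otherwise, it is the lighter of the two child subtrees.

The *price* $\pi(x)$ is the weight of the spare subtree, or zero if there is none. No spare subtree contains a node of $S_\ell$.

**Algorithm 1: Grow$(G,r,f,j)$**

1. If $j=0$, return the single node $r$.
2. For each $X$ with $1\le|X|\le B$ for which Lemma 4.1 finds a skeleton $S$, and each level $\ell$ occurring in $S$:
   - Set $H\leftarrow S_\ell$ and $U\leftarrow\emptyset$. Insert the nodes of $H$ into $U$.
   - For each edge $(x,y)$ with $x$ open and $y\notin H$, compute $T=\text{Grow}(G-H,\,y,\,f(\cdot\mid U),\,j-1)$.
   - If some such edge has $f(T\mid U)>2\pi(x)$, delete the spare subtree of $x$, if any. Attach $T$ by $(x,y)$, insert $T\setminus U$ into $U$, and return to the previous step.
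   - Otherwise, record $H$.
3. Return a recorded tree of largest value.

**Lemma 4.2.** *Let $H^*$ be the output of Grow$(G,r,f,j)$. Every binary tree $O$ rooted at $r$ with $m\le B^j$ nodes satisfies $f(O)\le m^\varepsilon f(H^*)$.*

**Theorem 4.3.** *For $B_0\le B\le n$, RCIM with any $k\ge2$ and any objective has a deterministic approximation with ratio $n^{10\log\log B/\log B}$ and running time $n^{O(B\log n/\log B)}$.*

Taking $B=\lceil\log^{a-2}n\rceil$ and comparing with Theorem 3.1 gives the threshold.

**Corollary 1.** *Assume ETH and fix $k\ge2$. For every integer $a\ge3$, the best ratio for RCIM in deterministic time $2^{O(\log^a n)}$ is $n^{\Theta(\lambda(n)/a)}$ as $n\to\infty$. The constants in $\Theta$ do not depend on $a$.*

## 5 POLYNOMIAL TIME ON UNDIRECTED NETWORKS

### 5.1 Main Idea

Grow takes superpolynomial time because it recurses for every guessed skeleton. In an undirected graph, a tree can be entered at any node while keeping a constant fraction of its weight. For additive objectives, this lets us maintain a single packing of trees and avoid recursion.

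Let $\Delta=k+1$. A *$\Delta$-tree* is an unrooted subtree of $G$ with maximum degree at most $\Delta$. It suffices to find a heavy $\Delta$-tree for weights $w:V\to\{0,1\}$.

We maintain disjoint $\Delta$-trees of positive weight, called *blocks*, that cover all nodes of weight one. Every move increases the potential
$$\Phi=\sum_{\text{blocks }H}w(H)^7.$$

For a subgraph $S$, let $M(S)$ be the total weight of the blocks meeting $S$. Let $\mathrm{top}(S)$ be the largest weight of such a block, or zero if there is none. Routing a tree through blocks destroys them, but much of their weight can be recovered.

**Lemma 5.1.** *Given a $k$-ary tree $S$ with at most $q$ leaves, one can find in polynomial time a $k$-ary tree $S^+$ with the same root and*
$$w(S^+)\ge\frac{M(S)}{3(1+\log q)}.$$
*It uses only nodes of $S$ and of blocks meeting $S$.*

### 5.2 Detailed Moves

Set $L=3(1+\log B)$. For a node $x$ in a block $H$, the *branches* at $x$ are the components of $H-x$. In this section, the price $\pi(x)$ is the weight of the lightest branch if $x$ has degree $\Delta$ in $H$, and zero otherwise.

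**Merge.** Take a $k$-ary tree $S$ with at most $B$ leaves and $M(S)>L^2\,\mathrm{top}(S)$. Replace the blocks meeting $S$ by $S^+$.

**Graft.** Take a node $x$ of a block $H$ and a path $P$ in $G-H$, rooted at a neighbor of $x$, such that
$$\max\{1,6\pi(x)\}\le\mathrm{top}(P)\le w(H).$$
Remove the blocks meeting $P$. If $x$ has degree $\Delta$, delete its lightest branch. Then attach $P^+$ to $x$.

After either move, uncovered nodes of weight one become singleton blocks. The next lemma is used to find merges.

**Lemma 5.2.** *Given an undirected graph, disjoint node sets, and integers $q\ge1$ and $\Delta\ge3$, one can either find a $\Delta$-tree meeting $q$ of the sets, or correctly report that none meets $2q$ of them. The time is $\psi(q)n^{O(1)}$ for some function $\psi$.*

**Algorithm 2: Merge-Graft$(G,w,B)$**

1. Make every node of weight one a block.
2. If a graft exists, perform it and repeat this step.
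3. For all integers $1\le s\le n$ and $1\le q\le B$:
   - In the graph without the blocks heavier than $s$, apply Lemma 5.2 to the blocks heavier than $L^2s/q$.
   - If a tree is found, prune it to a minimal subtree containing one node from each of $q$ such blocks. Root it at a leaf, perform the merge, and go to Step 2.
4. Return a heaviest block.

**Lemma 5.3.** *Merge-Graft makes at most $n^7$ moves. When it stops, every $\Delta$-tree $O$ satisfies $w(O)\le2L^3\,\mathrm{top}(O)^{1+\varepsilon}$.*

**Putting it together.** The degree of the polynomial in Lemma 5.2 does not depend on $q$. We can therefore let $B$ grow slowly with $n$.

**Theorem 5.4.** *On undirected graphs with $k\ge2$ and an additive objective, RCIM has a deterministic polynomial-time $n^{o(1)}$-approximation. So does finding a $\Delta$-tree of maximum node weight, for $\Delta\ge3$ and nonnegative weights.*

A connected graph with maximum degree $\Delta$ and $m$ edges has a spanning $\Delta$-tree with at least $2m/\Delta$ nodes. This gives the following consequence.

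**Corollary 2.** *For every fixed $\Delta\ge3$, finding a connected subgraph of an undirected graph with maximum degree at most $\Delta$ and the most edges has a polynomial-time $n^{o(1)}$-approximation.*

## 6 ADDITIONAL RELATED WORKS

The closest work is that of Chandrasekaran et al. [7], summarized in Table 1. Amini et al. [2] study the problem in Corollary 2 and obtain ratio $O(n/\log n)$ for fixed degree. Fürer and Raghavachari [10] and Guo et al. [14] connect all given terminals, exceeding the degree bounds by one in undirected graphs and by a factor $O(\log^2n)$ in directed graphs, respectively. Observation 1 explains why these guarantees do not transfer to RCIM. Influence maximization in closed social networks [15] also limits every user's outgoing edges. Its selected edges may fail, so our algorithms do not cover it.

Several ingredients have earlier sources. Guessing separators and recursing on marginal values comes from recursive greedy [8, 12]. Permanent marginal weights with a factor-two exchange rule come from streaming submodular maximization [6]. Berman [3] uses a power of the weights as a local-search potential. Each tier of our directed reduction uses Feige's partition systems [9]. Gap amplification by graph products appears in [7, 18], and our undirected gadget adapts the pendant-node reduction of [7].

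## 7 CONCLUSIONS

For fixed $k\ge2$, we determined under ETH the quasi-polynomial approximability of RCIM, up to a constant in the exponent. We also obtained a subpolynomial ratio in polynomial time for additive objectives on undirected graphs. The algorithms establish what is possible asymptotically and are not intended for deployment. We leave open whether polynomial time suffices for directed graphs or submodular objectives, and whether the triple logarithm is necessary on undirected graphs.

## A APPENDIX

### A.1 Proofs for Section 3

A *gadget* for a formula is a graph with a root and $Q$ other distinguished nodes, called *outputs*. Outputs have no outgoing edges in a directed gadget, and have degree one in an undirected gadget. The gadget has *gap* $g\le Q$ if:

- for a satisfiable formula, some $k$-ary tree from the root contains all outputs;
- for an unsatisfiable formula, every such tree contains at most $Q/g$ outputs.

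**Lemma A.1.** *For fixed $k\ge2$, an acyclic directed gadget with gap $(\log N)^{\Omega(1)}$ can be built in polynomial time.*

*Proof.* Let $h=\lfloor(\log N)^{c_0}\rfloor$ for a small constant $c_0>0$. Apply Proposition 1 with $\delta=(h+6)^{-2}$. Let $d_1,d_2$ be the two degrees, and let $E_v$ be the set of edges at $v\in V_2$.

An *element* is a triple $(v,z,j)$ with $v\in V_2$, a function $z:\Sigma_2\to E_v\times[k]$, and $j\in[d_2]$. Since $|V_2|d_2=|V_1|d_1$, there are $K|V_1|$ elements, where
$$K=d_1(kd_2)^{|\Sigma_2|}=2^{\mathrm{poly}(h)}.$$
An *option* of $u\in V_1$ is a triple $(u,\alpha,i)$ with $\alpha\in\Sigma_1$ and $i\in[k]$. It *covers* $(v,z,j)$ if $z(\rho_e(\alpha))=(e,i)$ for some edge $e=(u,v)$.

A *unit* has an input node for each $u\in V_1$ and a node for each element. Each option has a private directed path with one node per covered element, and each path node points to its element. Input $u$ points to the first node of each of its option paths.

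Tier 1 is a single unit. For $i<h$, split the elements of each unit in tier $i$ into $K$ groups of size $|V_1|$. Identify each group with the inputs of a new unit in tier $i+1$. The outputs are the elements of tier $h$. Finally, add a directed path with $|V_1|$ nodes, starting at the root, whose nodes point to distinct inputs of tier 1. The graph is acyclic and has size $N^{O(1)}2^{\mathrm{poly}(h)}$. This is polynomial when $c_0$ is small enough.

*Satisfiable case.* Let $(\alpha_u),(\beta_v)$ satisfy all edges. In every unit, input $u$ selects the $k$ options $(u,\alpha_u,i)$, $i\in[k]$. Element $(v,z,j)$ is covered by exactly one selected option, the one specified by $z(\beta_v)$. Path nodes need at most two children. We obtain a $k$-ary tree containing all outputs.

*Unsatisfiable case.* Fix a $k$-ary tree from the root, and a unit in which a fraction $y$ of the inputs is reached. Each reached input selects at most $k$ options. Every reached element of the unit is covered by a selected option.

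Let $I_{v,\beta}$ consist of the pairs $(e,i)$, with $e=(u,v)$, for which some selected option $(u,\alpha,i)$ has $\rho_e(\alpha)=\beta$. Put
$$p_{v,\beta}=\frac{|I_{v,\beta}|}{kd_2},\qquad p_v=\max_\beta p_{v,\beta}.$$
Let $y_v$ be the fraction of edges at $v$ that come from reached inputs. Then $\sum_\beta p_{v,\beta}\le y_v\le1$. By biregularity, the average of $y_v$ is $y$.

The average of $p_v$ is at most $\delta$. To see this, give $v$ a label $\beta_v$ attaining $p_v$. Give $u$ the label of a uniformly random selected option, or any label if it has none. An edge $e$ at $v$ is satisfied with probability at least $|\{i:(e,i)\in I_{v,\beta_v}\}|/k$. So the expected satisfied fraction is at least the average of $p_v$.

Element $(v,z,j)$ is covered exactly when $z(\beta)\in I_{v,\beta}$ for some $\beta$. The covered fraction at $v$ is therefore
$$1-\prod_\beta(1-p_{v,\beta})\le1-e^{-y_v}+\frac12\sum_\beta p_{v,\beta}^2\le1-e^{-y_v}+\frac{p_v}2.$$
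For the first inequality, replace the factors one at a time using $0\le e^{-p}-(1-p)\le p^2/2$.

Let $Y_i$ be the reached fraction of elements in tier $i$, and $Y_0$ the reached fraction of inputs in tier 1. Average over $v$ and over the units of a tier. Concavity gives
$$Y_{i+1}\le1-e^{-Y_i}+\frac\delta2\le Y_i-\frac{Y_i^2}{3}+\frac\delta2.$$
The last expression increases on $[0,1]$. Induction now gives $Y_i\le6/(i+6)$ for $i\le h$, because for $x=i+6$,
$$\frac6x-\frac{12}{x^2}+\frac1{2x^2}\le\frac6{x+1}.$$
The gap is $(h+6)/6$, which is at most $Q=K^h|V_1|$. □

**Lemma A.2.** *For fixed $k\ge2$, an undirected gadget with a constant gap $g>1$ can be built in polynomial time.*

*Proof.* Take the graph of Proposition 2. We may assume that its number $p$ of nodes is large, since otherwise the formula can be decided directly. Add a root adjacent to all $p$ nodes, and attach $k-1$ pendant outputs to each of them. A Hamiltonian path gives a $k$-ary tree containing all outputs.

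Suppose a $k$-ary tree from the root misses $\mu$ outputs. An original node outside the tree accounts for at least one missed output. An original node with $d\ge1$ original children accounts for at least $d-1$. The reached original nodes form at most $k$ rooted trees, and a rooted tree splits into one path per leaf. Hence at most $k+\mu$ disjoint paths cover the original graph. For an unsatisfiable formula, $\mu\ge\eta p-k\ge\eta p/2$, which is a constant fraction of the outputs. □

**Proof of Theorem 3.1.** Let $\Gamma$ be either gadget, with $\gamma\le N^b$ nodes, where $b$ depends only on $k$. Put $\Gamma^1=\Gamma$. Obtain $\Gamma^{i+1}$ by identifying each output of $\Gamma^i$ with the root of a new copy of $\Gamma$. Then $\Gamma^t$ has at most $\gamma^t$ nodes and $Q^t$ outputs. Attach a path of $\gamma^t$ new nodes to each output, and make the root the only AP. The instance has at most $\gamma^{2t}$ nodes.

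For a satisfiable formula, there is a solution with at least $\gamma^tQ^t$ seeds. A copy of $\Gamma$ can be entered only at its root. So for an unsatisfiable formula, at most $(Q/g)^t$ outputs are reached, and the number of seeds is at most
$$\gamma^t+\gamma^t(Q/g)^t\le2\gamma^t(Q/g)^t.$$
Any ratio below $g^t/2$ therefore decides the formula.

Set $n=2^{\lfloor N^{1/(2a)}\rfloor}$ and $t=\lfloor\log n/(2b\log N)\rfloor$. Pad the instance to $n$ nodes with isolated nodes. Time $2^{O(\log^an)}$ is then $2^{O(\sqrt N)}$. Since $\log N=(2a+o(1))\log\log n$,
$$\log\frac{g^t}2=(1-o(1))\frac{\log n\cdot\log g}{4ab\log\log n}.$$
Lemma A.1 gives $\log g=\Omega(\log\log\log n)$, and Lemma A.2 gives $\log g=\Omega(1)$. Neither constant depends on $a$. □

The bounds also hold for the unrooted problems of [7]. Before padding, delete the nodes that the root cannot reach. Any tree in the remaining graph can be joined to the root by a shortest path. This loses nothing in an acyclic graph. In an undirected graph, it loses at most the lightest of $k+1$ branches.

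### A.2 Proofs for Section 4

**Proof of Lemma 4.1.** Give the $i$-th edge length $2^i$, so that distinct edge sets have distinct lengths. Suppose a feasible tree exists, and let $T$ be the shortest. Its leaves lie in $X$. Hence the set $Z$ of its nodes with two children has size less than $B$.

Call $r$, the nodes of $X\cup Z$, and the children of nodes in $Z$ *key nodes*. There are at most $4B$ of them. The edges of $T$ whose tails are outside $Z$ split into at most $4B$ paths between key nodes, with no key node in their interiors.

Let $G_Z$ be $G$ without the edges whose tails are in $Z$. We claim that each such path $P$ is the shortest path between its ends in $G_Z$. Suppose $P'$ is shorter, and replace the edges of $P$ by those of $P'$. Nodes in $Z$ keep out-degree two. Every other node has at most one outgoing edge from $T$ and one from $P'$. Every key node remains reachable from $r$, because its root path in $T$ uses either all or none of the edges of $P$. The new graph thus contains a shorter feasible tree, a contradiction.

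So $T$ is determined by $Z$, the children of its nodes, and the ends of at most $4B$ paths. Enumerate these $n^{O(B)}$ choices and compute the shortest paths. Return the shortest resulting graph that is a feasible tree, or report that there is none. □

**Proof of Lemma 4.2.** We begin with two facts about each run of the inner loop.

First, $w(U)=f(U)$, and submodularity gives $w(H)\le f(H)$. An exchange raises $f(U)$ by some amount $d>2\pi(x)$. It raises $w(H)$ by at least $d-\pi(x)\ge d/2$. Writing $W=w(H)$, we therefore always have
$$f(U)\le2W\le2f(H).\tag{2}$$
Since $d>0$, every exchange enlarges $U$. There are at most $n$ exchanges.

Second, for every $\tau>0$,
$$|\{x\text{ open}:\pi(x)\ge\tau\}|\le2W/\tau.\tag{3}$$
Indeed, the counted nodes with a child in $S_\ell$ have disjoint spare subtrees, so there are at most $W/\tau$ of them. Each other counted node has two child subtrees of weight at least $\tau$. The nodes whose subtrees weigh at least $\tau$ form a tree with at most $W/\tau$ leaves. That tree has at most $W/\tau$ nodes with two children.

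We now use induction on $j$. The case $j=0$ is immediate. If $j\ge1$ and $m\le B$, the choice $X=V(O)$ and $\ell=0$ records a tree containing every node of $O$. Assume therefore that $m>B$.

*Choosing $X$.* Repeatedly take a lowest node of $O$ whose remaining subtree has more than $m/B$ nodes. Put it in $X$ and remove that subtree. Then $1\le|X|\le B$, and every component of $O-X$ has at most $m/B$ nodes. Since $O$ contains $X$, Lemma 4.1 finds a skeleton $S$.

*Choosing $\ell$.* The *anchor* of $v\in O$ is its nearest ancestor in $O$ that belongs to $S$, possibly $v$ itself. It exists because $r\in S$. Let $O^\ell$ be the set of nodes whose anchor has level $\ell$ in $S$. By subadditivity, some level satisfies
$$f(O)\le(1+\log B)\,f(O^\ell).\tag{4}$$
Consider the final $H$ and $U$ for this choice of $X$ and $\ell$.

*The pieces.* Let $O_1,O_2,\ldots$ be the components of the subgraph of $O$ induced by $O^\ell\setminus H$. Let $O_i$ have root $y_i$ and $m_i$ nodes. A node of $O^\ell\cap S$ is its own anchor, so it has level $\ell$ and lies in $H$. The pieces therefore avoid $S$. In particular they avoid $X$, and so $m_i\le m/B\le B^{j-1}$.

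Since $y_i\notin S$, it has a parent $x_i$ in $O$ with the same anchor. Thus $x_i\in O^\ell$. As $y_i$ is the root of its component, $x_i\in H$. Moreover, $x_i$ is open: either it lies outside $S_\ell$, or it has level exactly $\ell$ and (1) applies. The edge $(x_i,y_i)$ yields no exchange, so the induction hypothesis gives
$$f(O_i\mid U)\le2\pi(x_i)\,m_i^\varepsilon.$$

*Summing.* A node serves as $x_i$ for at most two pieces. By (3), the $i$-th largest of these prices is at most $4W/i$. The $i$-th largest size is at most $m/\max\{B,i\}$. By the rearrangement inequality,
$$\sum_if(O_i\mid U)\le8Wm^\varepsilon\sum_{i\ge1}\frac1{i\max\{B,i\}^\varepsilon}\le8W\Big(\frac mB\Big)^\varepsilon\Big(1+\ln B+\frac1\varepsilon\Big).$$
Since $H\subseteq U$, we have $f(O^\ell)\le f(U)+\sum_if(O_i\mid U)$. Combining this with (2), (4), and $m>B$ gives
$$f(O)\le\frac{(1+\log B)(10+8\ln B+8/\varepsilon)}{\log^5B}\;m^\varepsilon f(H).$$
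The fraction is at most one for $B\ge B_0$. □

**Proof of Theorem 4.3.** Assume $k\le n$, and delete all edges entering $A$. Replace each node $v$ by a path $v_1\to\cdots\to v_{k-1}$. Replace each edge $(u,v)$ by the edges $(u_i,v_1)$ for all $i$. Add a directed path of $|A|$ new nodes starting at a root $r$, each pointing to the first copy of a different AP. Define
$$f'(Y)=f(\{v\notin A:v_1\in Y\}).$$
The new graph has $n'\le nk\le n^2$ nodes.

A binary tree rooted at $r$ uses a prefix of each node's path. If this prefix has $j\ge1$ nodes, at most $2j-(j-1)\le k$ tree edges leave it. Contracting the prefixes and adding unused APs as isolated roots gives an invitation forest of the same value. Conversely, up to $k$ children of $v$ can be accommodated by placing one at each $v_i$ and a second at $v_{k-1}$. The two optima are therefore equal.

Run Grow with $j=\lceil\log n'/\log B\rceil$. Lemma 4.2 gives ratio $(n')^\varepsilon\le n^{2\varepsilon}$. Each call does $n^{O(B)}$ work and makes $n^{O(B)}$ recursive calls. The total time is $n^{O(Bj)}$. □

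### A.3 Proofs for Section 5

**Proof of Lemma 5.1.** For each block $H$ meeting $S$, assign every component of $H-S$ to one node of $S$ adjacent to it in $H$. Each node receives at most $k+1$ components. Credit each node of $S$ with its own weight and that of its components. The credits sum to $M(S)$, so some level $\ell$ carries at least $M(S)/(1+\log q)$.

Start from $S_\ell$. At each node of level $\ell$, attach its $k-1$ heaviest components, or all of them if there are fewer. By (1), that node has at most $k$ children. Every node of an attached component uses one of its block edges for its parent, so it too has at most $k$ children. We retain a fraction of at least $(k-1)/(k+1)\ge1/3$ of the level's credit. □

**Proof of Lemma 5.2.** The case $q=1$ is trivial. Otherwise, take a family of $q$-colorings of the sets such that any $q$ sets receive distinct colors in some member. Such a family can be built in time $2^{O(q)}n^{O(1)}$ [1].

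For each coloring, add nodes $z_1,\ldots,z_q$, and join $z_c$ to all nodes in the sets of color $c$. Search for a $\Delta$-tree whose leaves are exactly $z_1,\ldots,z_q$. Such a tree subdivides a tree with at most $2q$ nodes, maximum degree at most $\Delta$, and the same leaves. We test all these patterns using Proposition 3. After a positive answer, we recover the tree by deleting edges as long as the answer stays positive. Removing the nodes $z_c$ leaves a $\Delta$-tree meeting $q$ sets.

Suppose some $\Delta$-tree meets $2q$ sets. Choose one of its nodes in each set, and take the minimal subtree containing them. All its leaves are chosen nodes, and it has fewer nodes of degree at least three than leaves. So at least $q$ chosen nodes have degree at most two. Some coloring gives $q$ of these distinct colors. Attach the nodes $z_c$ to them, which is allowed since $\Delta\ge3$, and repeatedly prune the other leaves. The search therefore succeeds. □

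**Proof of Lemma 5.3.** *Number of moves.* The blocks meeting a subgraph $S$ contribute at most $\mathrm{top}(S)^6M(S)$ to $\Phi$.

A tree $S$ used in Step 3 has at most $q$ leaves and $M(S)>L^2s\ge L^2\,\mathrm{top}(S)$. The new block contributes at least
$$(M(S)/L)^7>L^5\,\mathrm{top}(S)^6M(S).$$

A graft raises $w(H)$ by at least $M(P)/3-\pi(x)\ge M(P)/6$. It thus raises $w(H)^7$ by at least
$$\tfrac76\,w(H)^6M(P)>\mathrm{top}(P)^6M(P).$$

In both cases the blocks remain disjoint by Lemma 5.1, and $\Phi$ strictly increases. Since $\Phi$ is an integer between $0$ and $n^7$, there are at most $n^7$ moves.

*Prices.* For a block $H$ and $\tau>0$, let $Y=\{x\in H:\pi(x)\ge\tau\}$. We claim that
$$|Y|\le\frac{w(H)}{(\Delta-2)\tau}.\tag{5}$$
If $Y$ is nonempty, root $H$ at a node of $Y$. Each node of $Y$ has at least $\Delta-1$ child subtrees, all of weight at least $\tau$. Fewer than $|Y|$ of these subtrees meet $Y$, since choosing a topmost node of $Y$ in each is injective and misses the root. At least $(\Delta-2)|Y|$ subtrees remain, and they are pairwise disjoint. This proves (5).

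We prove the weight bound by induction on $s=\mathrm{top}(O)$. If $s=0$, then $w(O)=0$. Assume $s\ge1$, and put $t=L^2s/B$. For $B\ge B_0$ we have $t<s$.

*Heavy blocks.* Step 3 found no merge. So for every $q\le B$, the tree $O$ meets fewer than $2q$ blocks heavier than $L^2s/q$. In particular, the $2q$-th and $(2q+1)$-th heaviest blocks meeting $O$ weigh at most $L^2s/q$ each.

Call a block *heavy* if it meets $O$ and weighs more than $t$. There is at least one heavy block, and there are fewer than $2B$. Their total weight $D$ satisfies
$$D\le s+2L^2s\sum_{q\le B}\frac1q\le L^3s.\tag{6}$$

*The remaining pieces.* Delete the heavy blocks from $O$. Let $O_i$ be the resulting components, and put $s_i=\mathrm{top}(O_i)\le t$. Each $O_i$ is joined by an edge of $O$ to a node $x_i$ of a heavy block $H_i$.

If $s_i\ge1$, there is a path $P$ in $O_i$ from a neighbor of $x_i$ to a block of weight $s_i$. It avoids $H_i$ and has $\mathrm{top}(P)=s_i<w(H_i)$. Since no graft exists, $\pi(x_i)>s_i/6$.

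A node serves as $x_i$ for at most $\Delta$ pieces. By (5), the number of pieces with $s_i\ge\tau$ is at most
$$\Delta\cdot\frac{6D}{(\Delta-2)\tau}\le\frac{18D}\tau.$$
It follows that
$$\sum_is_i^{1+\varepsilon}\le\int_0^t(1+\varepsilon)\tau^\varepsilon\,\frac{18D}{\tau}\,d\tau\le\frac{36Dt^\varepsilon}\varepsilon.$$

The induction hypothesis and (6) now give
$$w(O)\le D+2L^3\sum_is_i^{1+\varepsilon}\le L^3s\left(1+\frac{72L^{3+2\varepsilon}}{\varepsilon B^\varepsilon}\,s^\varepsilon\right).$$
Here $L^{3+2\varepsilon}=O(\log^3B)$, while $\varepsilon B^\varepsilon=5\log^4B\,\log\log B$. The fraction is at most one for $B\ge B_0$. Hence $w(O)\le2L^3s^{1+\varepsilon}$. □

**Proof of Theorem 5.4.** *Weights in $\{0,1\}$.* By Lemma 5.3, the heaviest final block is a $2L^3n^\varepsilon$-approximation.

To find a graft, enumerate $H$, $x\in H$, and another block $H'$ with $6\pi(x)\le w(H')\le w(H)$. Search for a path from a neighbor of $x$ to $H'$ that avoids $H$ and all blocks heavier than $H$. With Lemma 5.2, Merge-Graft therefore runs in time $\psi'(B)n^{c_1}$, for some function $\psi'$ and an absolute constant $c_1$.

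Run it for $B=B_0,\ldots,n$, stopping each run after $n^{c_1+1}$ steps. Keep the best tree seen, including single nodes. For every fixed $B$, the run finishes once $n$ is large enough. Since $\varepsilon\to0$ as $B\to\infty$, the ratio is $n^{o(1)}$.

*General weights.* Let $w_{\max}$ be the largest node weight. Nodes lighter than $w_{\max}/(2n)$ contribute at most half of the optimum. Split the others into $O(\log n)$ classes, each with weights within a factor of two. For each class, solve the instance in which that class has weight one and all other nodes have weight zero. The best result loses a further factor of $O(\log n)$.

*RCIM.* Delete the nodes unreachable from $A$. Add a path of $|A|$ new nodes, each adjacent to a different AP. Give the new nodes and the APs weight zero. Every invitation forest extends to a $\Delta$-tree of the same weight.

Conversely, let $T$ be a $\Delta$-tree of positive weight in the enlarged graph.

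- If $T$ contains an AP, delete the APs and new nodes from $T$. Assign each remaining component to an AP adjacent to it in $T$. Each AP keeps the $k$ heaviest of its at most $k+1$ components.
- If $T$ contains no AP, it contains no new node either. Take a shortest path from $A$ to $T$, ending at $x$. Keep the path and the $k$ heaviest branches of $T$ at $x$.

In both cases, add unused APs as isolated roots. The result is an invitation forest of weight at least $\frac{k}{k+1}w(T)\ge\frac23w(T)$. □
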